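\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hcap}{hcap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Outage Capacity for the Dispersive Optical MIMO Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outage in a strongly coupled multimode fiber is usually analyzed with one Haar unitary matrix per frequency subband. The fiber produces all these matrices from the same disorder, and their dependence decides how well a wideband code is protected. We analyze this dependence in the standard Brownian model of a lossless fiber with a fixed number $N$ of modes and rms group delay $\sigma$. Take any $m$ frequencies at least $\Delta$ apart, with $\sigma\Delta$ above a threshold that depends only on $N$. We prove that the joint density of their transfer matrices, relative to independent Haar matrices, lies everywhere between $\exp(\pm Kme^{-c\sigma^2\Delta^2})$. Here $c$ is absolute and $K$ depends only on $N$, and the form of the bound is optimal. For a link that addresses only some of the modes at each end and codes over a continuous band $B$, we prove that the outage probability is $e^{-\Theta(\sigma B)}$ at every rate strictly between the zero-outage and ergodic capacities. At fixed outage probability we obtain the outage capacity up to $o((\sigma B)^{-1/2})$, with an explicit coefficient. Both results include the optimization over input spectra. The method rests on an exact solution for two modes: the decay rates of all multi-frequency correlations are eigenvalues of a Gaudin Hamiltonian, and they are proportional to half-plane capacities determined by real rational functions.
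\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{ultimode} and multicore fibers raise the throughput of an optical link by carrying several coupled streams, which the receiver separates by MIMO processing. The coupling is random and the transmitter does not know it. Retransmission is impractical, so the link must be designed for a very small outage probability \cite{WF}.

When the coupling is strong and the propagation lossless, the channel at one frequency is a corner of a Haar unitary matrix \cite{WF,DFS}. Karadimitrakis, Moustakas and Vivo \cite{KMV} computed the outage probability of this channel for white Gaussian input, both exactly and by the Coulomb gas method. Later work treats unequal powers \cite{LK} and finite blocklength \cite{ZXSD}, again for a single channel matrix. The randomness of that matrix is justified in \cite{KMV} by modal dispersion: the delay spread is large, so the matrix changes from one subband to the next. But then a wideband codeword meets many matrices, and its outage probability depends on their joint law.

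The physical model that determines this law is well established. The fiber is a concatenation of many sections, each with a random coupling and small modal delays \cite{FP,HK1,AMSW}. Its two-frequency correlations are classical \cite{KB,SM}. The closest earlier work is that of Ho and Kahn \cite{HK2}. For fibers with mode-dependent loss, they found numerically that the gap between the average and outage capacities decreases as the inverse square root of a diversity order, and they related this order to the integrated two-frequency correlation. Two-frequency information, however, does not control rare fades. All frequencies are driven by the same $N^2-1$ noise processes, so a single unusual configuration of the fiber might spoil the whole band. Excluding this requires control of correlations of every order, uniformly in the number of frequencies. We know of no earlier result of this kind.

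In this paper we obtain such control for the lossless fiber in the limit of many sections. For fixed $N$, we prove the following.
\begin{itemize}
\item Sufficiently separated frequencies carry independent Haar matrices, up to a small multiplicative error per frequency. The bound holds pointwise for the density, so it applies to every event, however rare (Theorem~\ref{thm:ind}).
\item Over a continuous band, at rates strictly between the zero-outage and ergodic capacities, the outage probability decays exponentially in the product of bandwidth and delay spread, and no input spectrum does better (Theorem~\ref{thm:tail}).
\item At fixed outage probability and large bandwidth, the outage capacity obeys a square-root law with an explicit coefficient (Theorem~\ref{thm:cap}).
\end{itemize}

The starting point is that multi-frequency correlations are governed by a quantum spin Hamiltonian, which for $N=2$ belongs to the Gaudin model \cite{Gaudin}. The correspondence between Gaudin eigenvectors, Fuchsian equations and rational functions is known \cite{Skl,Fre,SV,MTV}, and so is the geometry of rational functions with real critical points \cite{EG,PW}. We read the eigenvalue as a half-plane capacity and bound it from below by potential theory. This lower bound (Theorem~\ref{thm:gap}) is the main new ingredient.

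\subsection{Outline}

Section~\ref{sec:model} defines the channel and the problem. Section~\ref{sec:exact} gives the exact solution and the eigenvalue bound. Section~\ref{sec:outage} contains the results on independence and outage, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{System Model}
\label{sec:model}

Let $N\ge2$, and let $X_a$, $1\le a\le N^2-1$, be a basis of the traceless Hermitian matrices with $\tr X_aX_{a'}=\delta_{aa'}$. For an irreducible unitary representation $\pi$ of $SU(N)$, the operator $\sum_a\pi(X_a)^2$ is a scalar $\Gamma_\pi$. Its smallest nonzero value is $\Gamma_0=(N^2-1)/N$, attained by the defining representation.

Let $t\in[0,1]$ be the normalized position along the fiber and $\omega$ the angular frequency measured from the carrier. With independent standard Brownian motions $W^a$, define $V_t(\omega)\in SU(N)$ by the Stratonovich equation
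\begin{equation}\label{eq:sde}
dV_t(\omega)=\frac{\ii\sigma\omega}{\sqrt{\Gamma_0}}\sum_a X_aV_t(\omega)\circ dW^a_t,\quad V_0(\omega)=I .
\end{equation}
The same Brownian motions serve all frequencies. The transfer matrix is
\begin{equation}
T(\omega)=G\,V_1(\omega),
\end{equation}
where $G$ is Haar distributed on $SU(N)$ and independent of the $W^a$. This is the continuum limit of the concatenation model of \cite{HK1}. A scalar phase, which includes chromatic dispersion, has been dropped because it does not affect the mutual information. The parameter $\sigma>0$ is the rms group delay, which grows as the square root of the fiber length. Each single $T(\omega)$ is Haar distributed, as in \cite{KMV}.

\subsection{Statement of Problem}

The link addresses $N_t$ input and $N_r$ output modes, with $1\le N_t,N_r<N$. Let $U$ be the upper left $N_r\times N_t$ corner of $T$. With unit noise, channel knowledge at the receiver only, and Gaussian input of covariance $Q$, the mutual information in nats is
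\[
I(Q,T)=\log\det(I+UQU^\dagger).
\]
An input spectrum on the band $[0,B]$ is a measurable map $\omega\mapsto Q(\omega)\ge0$ with $B^{-1}\int_0^B\tr Q\,d\omega\le N_t\rho$, where $\rho>0$. Put
\begin{align}
I_B(Q)&=\frac1B\int_0^BI(Q(\omega),T(\omega))\,d\omega,\\
P_{out}(R)&=\inf_Q \Pr\big(I_B(Q)<R\big),\\
C_\epsilon&=\sup\{R:P_{out}(R)\le\epsilon\}.
\end{align}
We write $I(\rho,T)$ and $I_B(\rho)$ for the white input $Q=\rho I$. The relevant bandwidth parameter is $b=\sigma B$. The ergodic and zero-outage capacities \cite{DFS} are
\[
C_{erg}=\E I(\rho,G),\quad R_0=(N_t+N_r-N)_+\log(1+\rho).
\]
They satisfy $R_0<C_{erg}$. We set $f(T)=I(\rho,T)-C_{erg}$.

Throughout, $c$ and $C$ are positive absolute constants. The positive constants $\kappa$ and $K$ depend only on $N$ unless stated otherwise. Their values may change from line to line. Given frequencies $\omega_1,\dots,\omega_m$, we write $d_j=\min_{i\ne j}|\omega_i-\omega_j|$.

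\section{Exact Solution}
\label{sec:exact}

Take unitary representations $\pi_1,\dots,\pi_m$. On their tensor product define
\[
J(X)=\sum_j\omega_j\pi_j(X),\qquad \cH=\sum_aJ(X_a)^2,
\]
and let $\Pi$ be the projection onto the $SU(N)$-invariant vectors. The operator $\cH$ commutes with $\Pi$. It\^o's formula applied to \eqref{eq:sde} gives
\begin{align}
\E\bigotimes_j\pi_j(V_t(\omega_j))&=e^{-t\sigma^2\cH/2\Gamma_0},\label{eq:momV}\\
\E\bigotimes_j\pi_j(T(\omega_j))&=\Pi\,e^{-\sigma^2\cH/2\Gamma_0}.\label{eq:mom}
\end{align}
By the Peter--Weyl theorem these moments determine the joint laws.

A common shift of the $\omega_j$ adds to $J(X)$ a multiple of $\sum_j\pi_j(X)$, which annihilates invariant vectors. Hence $T(\omega)$ is stationary, and $(T(\omega),T(\omega+\delta))$ has the law of $(G,GV_1(\delta))$. If $g_\pi$ denotes the $\pi$-isotypic part of $g$, then for real $g,g'\in L^2(SU(N))$,
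\begin{multline}\label{eq:cov}
\Cov\big(g(T(\omega)),g'(T(\omega+\delta))\big)\\
=\sum_{\pi\ne1}e^{-\sigma^2\delta^2\Gamma_\pi/2\Gamma_0}\langle g_\pi,g'_\pi\rangle .
\end{multline}
The same identity in law gives
\begin{equation}\label{eq:incr}
\E\|V_t(\omega)-V_t(\omega+\delta)\|_F^2=2N(1-e^{-t\sigma^2\delta^2/2}).
\end{equation}
In particular $T$ has a continuous version, which we use.

For $N=2$ the representations are spins $s_j\in\{\frac12,1,\frac32,\dots\}$, with spin operators $S_j=(S_j^1,S_j^2,S_j^3)$, and $\cH=2|\sum_j\omega_jS_j|^2$. The invariant vectors are called singlets.

Let $\HH$ be the upper half-plane. A hull is a bounded, relatively closed set $\cK\subset\HH$ with $\HH\setminus\cK$ simply connected. Its half-plane capacity is the coefficient $\hcap\cK$ in the normalized conformal map $z+(\hcap\cK)/z+O(z^{-2})$ from $\HH\setminus\cK$ onto $\HH$.

\begin{theorem}[Decay Rates]\label{thm:exact}
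Let $\omega_1<\dots<\omega_m$ and $s_j>0$. Let $E$ be an eigenvalue of $|\sum_j\omega_jS_j|^2$ on the singlets. Then there is a real rational function
\[
F(z)=z+\frac{E}{3z}+O(z^{-2})
\]
whose critical points are exactly the $\omega_j$, with local degrees $2s_j+1$. The component $\Omega$ of $F^{-1}(\HH)$ that contains $\ii y$ for large $y$ is the complement in $\HH$ of a hull $\cK$. The function $F$ maps $\Omega$ conformally onto $\HH$, and $E=3\hcap\cK$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. For $N=2$, every moment \eqref{eq:mom} is thus a combination of terms $\exp(-2\sigma^2\hcap\cK)$. For example, two spins $\frac12$ at $\pm\Delta/2$ give $F=z+\Delta^2/4z$. The hull is a half-disc, and the correlation is $e^{-\sigma^2\Delta^2/2}$.

The next result shows that every frequency adds its own share to the decay rate, however many there are and however large the spins. It is proved in Appendix~\ref{app:gap}.

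\begin{theorem}[Extensive Lower Bound]\label{thm:gap}
In Theorem~\ref{thm:exact}, suppose that the $\omega_j$ are at least $\Delta$ apart. Then
\begin{equation}
E\ge c\sum_{j=1}^m\big[\Delta d_j+\Delta^2\log(2s_j+1)\big].
\end{equation}
\end{theorem}

Restriction to $SU(2)$ subgroups extends the bound to every $N$ (Appendix~\ref{app:N}).

\begin{corollary}\label{cor:N}
Let $\pi_1,\dots,\pi_m$ be nontrivial irreducible representations of $SU(N)$, and let the $\omega_j$ be at least $\Delta$ apart. On the invariant vectors,
\begin{equation}\label{eq:gapN}
\frac{\cH}{2\Gamma_0}\ge\sum_{j=1}^m\big[c\Delta d_j+\kappa\Delta^2\log(1+\Gamma_{\pi_j})\big].
\end{equation}
\end{corollary}

The first term in \eqref{eq:gapN} controls correlations of smooth observables. The logarithmic term makes the full Fourier series of the joint law converge, at a spacing that does not depend on $m$.

\section{Outage Probability and Capacity}
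\label{sec:outage}

\subsection{Separated Subbands}

\begin{theorem}[Independence of Subbands]\label{thm:ind}
Let $\omega_1,\dots,\omega_m$ be at least $\Delta$ apart, with $\sigma\Delta\ge K$. Then $(T(\omega_1),\dots,T(\omega_m))$ has a continuous density $p$ with respect to Haar measure on $SU(N)^m$, and
\begin{equation}\label{eq:ind}
\sup|\log p|\le Km\,e^{-c\sigma^2\Delta^2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:ind}. Consider any transmission scheme on $m$ such narrow subbands. Its outage probability and its decoding error probability are within a factor $\exp(\pm Kme^{-c\sigma^2\Delta^2})$ of their values for $m$ independent copies of the channel of \cite{KMV}. The threshold on $\sigma\Delta$ does not grow with $m$.

The form of \eqref{eq:ind} is optimal. Let the frequencies be equally spaced. The function $N^{-1}\re\tr T(\omega_1)^\dagger T(\omega_2)$ is bounded by one and has mean $e^{-\sigma^2\Delta^2/2}$, while its mean for independent Haar matrices is zero. Apply Pinsker's inequality to each of $\lfloor m/2\rfloor$ disjoint neighboring pairs. Relative entropy with respect to a product measure is superadditive, so
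\[
\sup\log p\ge\int p\log p\ge\tfrac12\lfloor m/2\rfloor e^{-\sigma^2\Delta^2}.
\]

\subsection{Tails over a Continuous Band}

We use the Fourier algebra norm \cite{Eym}. The norm $\|g\|_A$ is the infimum of $\sum_k\|\xi_k\|\|\eta_k\|$ over the expansions $g=\sum_k\langle\xi_k,\pi_k(\cdot)\eta_k\rangle$ in irreducible representations. It is submultiplicative, dominates the supremum norm, and is finite for smooth functions such as $f$.

\begin{theorem}[Frequency Diversity]\label{thm:tail}
Let $b=\sigma B\ge1$. If $R\le R_0$, then $P_{out}(R)=0$. If $R_0<R<C_{erg}$, then
\begin{equation}\label{eq:tail}
e^{-K'b}\le P_{out}(R)\le\exp\Big(-c\,b\,\frac{(C_{erg}-R)^2}{\|f\|_A^2}\Big),
\end{equation}
where $K'$ depends only on $N,N_t,N_r,\rho$ and $R$. The white input satisfies the upper bound.
\end{theorem}

The proof is in Appendix~\ref{app:tail}. The outage exponent therefore has the exact order $\sigma B$, which is the bandwidth times the square root of the fiber length. For all $\epsilon\in(0,1)$ and $b\ge1$, the upper bound also gives
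\[
C_\epsilon\ge C_{erg}-C\|f\|_A\sqrt{\log(1/\epsilon)/b}.
\]

\subsection{Outage Capacity}

Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[Square-Root Law]\label{thm:cap}
Fix $N,N_t,N_r,\rho$ and $\epsilon\in(0,1)$. As $b\to\infty$,
\begin{equation}
C_\epsilon=C_{erg}+\sqrt{v/b}\;\Phi^{-1}(\epsilon)+o(b^{-1/2}),
\end{equation}
where
\begin{equation}\label{eq:v}
v=\sqrt{2\pi}\sum_{\pi'\ne1}\sqrt{\Gamma_0/\Gamma_{\pi'}}\;\|f_{\pi'}\|_2^2 .
\end{equation}
The white input attains this expansion.

Suppose further that $N_t\le N_r$ and $N_0=N-N_t-N_r\ge0$. Let $P_0,P_1,\dots$ be the orthonormal polynomials for the weight $w(x)=x^{N_r-N_t}(1-x)^{N_0}$ on $(0,1)$, and put $f_{ij}=\int_0^1\log(1+\rho x)P_iP_j\,w\,dx$. Then
\begin{equation}\label{eq:vexp}
v=\sum_{i=0}^{N_t-1}\sum_{j=N_t}^\infty\frac{\sqrt{\pi\Gamma_0}\;f_{ij}^2}{\sqrt{(j-i)(i+j+N-2N_t+1)}} .
\end{equation}
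\end{theorem}

The proof is in Appendix~\ref{app:cap}. The other values of $N_t,N_r$ reduce to the case in \eqref{eq:vexp}, by transposition and by passing to the complementary corner of $T$ \cite{DFS}. These operations change $I(\rho,T)$ only by a constant.

The narrowband variance is $\Var I(\rho,G)=\sum f_{ij}^2$, over the same range of indices. Each denominator in \eqref{eq:vexp} is at least $\sqrt N$. With \eqref{eq:cov}, this gives for every $b$
\[
\Var I_B(\rho)\le v/b\le\sqrt\pi\,\Var I(\rho,G)/b .
\]
As an illustration, \cite{KMV} quotes a delay spread of 10~ns and subbands of 50~GHz. If this spread is read as $\sigma$, then $b\approx3\times10^3$. The standard deviation of the rate over one such subband is then more than forty times smaller than in the single-matrix model.

\section{Conclusion}
\label{sec:concl}

Starting from the propagation equation of a lossless, strongly coupled fiber, we have justified the model of independent Haar subbands, including for rare events. We have also found the order of the wideband outage exponent and the leading gap between the outage and ergodic capacities.

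The results have three limitations. The constants in \eqref{eq:ind} and \eqref{eq:tail} are not numerically optimized, and the limit $N\to\infty$ is not covered. We have not shown that $b^{-1}\log P_{out}(R)$ converges. Finally, mode-dependent loss inside the fiber is not included.

\appendices

\section{Proof of Theorem \ref{thm:exact}}
\label{app:exact}

The existence of $F$ is part of the Bethe ansatz for the Gaudin model \cite{Skl,Fre,SV,MTV}. We give a short direct proof, which also fixes the normalization.

\subsubsection{Gaudin Hamiltonians}
Let $\cV$ be the tensor product of the spins, and put $L(z)=\sum_jS_j/(z-\omega_j)$. Then
\[
\hat q(z)=L(z)\cdot L(z)=\sum_j\frac{s_j(s_j+1)}{(z-\omega_j)^2}+\sum_j\frac{2H_j}{z-\omega_j},
\]
where $H_j=\sum_{i\ne j}S_i\cdot S_j/(\omega_j-\omega_i)$. The $H_j$ are self-adjoint, and they commute with each other and with the total spin \cite{Gaudin}. So $\cV$ splits into joint eigenspaces, on each of which $\hat q(z)$ is a real rational function $q(z)$.

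Expand $\hat q$ at infinity. The operators $\sum_jS_j^\alpha$ annihilate singlets and commute with $\sum_j\omega_j^kS_j^\alpha$ for the same $\alpha$. On the singlets, therefore, $\hat q(z)=|\sum_j\omega_jS_j|^2z^{-4}+O(z^{-5})$. Hence some joint eigenspace has
\begin{equation}\label{eq:qinf}
q(z)=Ez^{-4}+O(z^{-5}).
\end{equation}

\subsubsection{Absence of logarithms}
Fix $j$, and write $x=z-\omega_j$ and $s=s_j$. For any joint eigenvalue $q$, the equation $y''=qy$ has exponents $-s$ and $s+1$ at $x=0$. Its solutions have the form
\begin{equation}\label{eq:frob}
x^{-s}\phi(x)+x^{s+1}\log x\;\chi(x),
\end{equation}
with $\phi,\chi$ holomorphic and $\chi(0)=\lambda_q\phi(0)$. The number $\lambda_q$ depends only on $q$, and $\chi\equiv0$ if $\lambda_q=0$. Let $\Lambda$ be the operator on $\cV$ that equals $\lambda_q$ on each joint eigenspace. We claim that $\Lambda=0$.

Let $\tau^\alpha$ be the Pauli matrices, and put $A(z)=-\tau\cdot L(z)$ on $\C^2\otimes\cV$. The commutation relations give $L\times L=-\ii L'$. Hence $A^2=\hat q+\tau\cdot L'$, that is, $A'+A^2=\hat q$. So every solution of $Y'=AY$ satisfies $Y''=\hat qY$.

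Let $\cE\subset\C^2\otimes\cV$ be the subspace in which $\C^2$ and the $j$th spin couple to spin $s+\frac12$. The residue $-\tau\cdot S_j$ of $A$ equals $-s$ on $\cE$ and $s+1$ on $\cE^\perp$. For each $Y_0\in\cE$, the Frobenius method gives a solution of $Y'=AY$ of the form \eqref{eq:frob}, with $\phi(0)=Y_0$ and $\chi(0)\in\cE^\perp$. Since $Y''=\hat qY$, we also have $\chi(0)=(1\otimes\Lambda)Y_0$. Thus
\[
\langle Y_0,(1\otimes\Lambda)Y_0\rangle=0\qquad\text{for all }Y_0\in\cE.
\]

Realize spin $s$ as $\mathrm{Sym}^{2s}\C^2$. Take $Y_0=\xi\otimes\xi^{\otimes2s}\otimes\eta$, with $\xi\in\C^2$ and with $\eta$ in the product of the other spins. Then $\langle\xi^{\otimes2s}\otimes\eta,\Lambda(\xi^{\otimes2s}\otimes\eta)\rangle=0$ identically. This is a polynomial identity in $(\xi,\eta)$ and $(\bar\xi,\bar\eta)$, which may be varied independently. The vectors $\xi^{\otimes2s}\otimes\eta$ span $\cV$, so $\Lambda=0$.

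\subsubsection{The rational function}
Take $q$ as in \eqref{eq:qinf}. Then $y''=qy$ has solutions $y_1=z+E/2z+\cdots$ and $y_2=1+E/6z^2+\cdots$ near infinity, with real coefficients. Their ratio is $F=z+E/3z+O(z^{-2})$.

By the previous step, the monodromy around each $\omega_j$ is scalar, and $F$ is meromorphic there with local degree $2s_j+1$. At all other points $F$ is locally injective, because the Wronskian is a nonzero constant. So $F$ is a real rational function with the stated critical points. Its Schwarzian derivative is $-2q$.

All critical values of $F$ lie in $\R\cup\{\infty\}$. Hence $F:\Omega\to\HH$ is a covering, and thus conformal. Since $F$ is real, $\Omega$ does not meet $\R$, so $\Omega\subset\HH$. Since $F$ is real and injective near infinity, $\cK=\HH\setminus\Omega$ is bounded. It follows that $\cK$ is a hull with $\hcap\cK=E/3$. \qed

\section{Proof of Theorem \ref{thm:gap}}
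\label{app:gap}

We use three published facts.
\begin{itemize}
\item[(a)] For any hull $\cK$, the union of the discs with center $\zeta\in\cK$ and radius $\im\zeta$ has area at most $C\hcap\cK$ \cite{LLN}.
\item[(b)] If a meromorphic function is injective in a disc of radius $r$, its Schwarzian at the center has modulus at most $6/r^2$ (the Kraus--Nehari bound) \cite{Neh}.
\item[(c)] If the Schwarzian has modulus at most $2/r^2$ throughout a disc of radius $r$, the function is injective there \cite{Neh}.
\end{itemize}
By scaling we may take $\Delta=1$. Let $F,q,\Omega,\cK$ be as in Appendix~\ref{app:exact}, and write $z=x+\ii y$.

\subsubsection{An envelope of the hull}
Define
\[
h(x)=\sup_{\zeta\in\cK}\big(\im\zeta-|x-\re\zeta|\big)_+ .
\]
This function is 1-Lipschitz and has compact support. The region under its graph is a union of triangles, each contained in the disc with center $\zeta\in\cK$ and radius $\sqrt2\im\zeta$. Fact (a) and Vitali's covering lemma give
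\begin{equation}\label{eq:h}
\int h\,dx\le CE .
\end{equation}

The region $y>h(x)$ lies in $\Omega$, where $F$ is injective. A point of this region is at distance at least $(y-h(x))/\sqrt2$ from its boundary. By (b) and reflection, $|q|\le6$ on the boundary of
\[
\cD=\{|y|<1+h(x)\}.
\]

Let $u$ minimize the Dirichlet integral in $\cD$ among functions with boundary values $h(x)$. It is harmonic, even in $y$, continuous up to the boundary, and satisfies $0\le u\le\max h$. The competitor $(|y|-1)_+$ shows that $\int|\nabla u|^2\le\int h$ over the upper half of $\cD$. We have
\[
u(x+\ii)=h(x)-\int_1^{1+h(x)}\partial_yu\,dy .
\]
The Cauchy--Schwarz inequality therefore gives $\int u(x+\ii)\,dx\le2\int h$. By Poisson's formula for the strip $|y|<1$,
\begin{equation}\label{eq:u}
\int_\R u(x)\,dx=\int_\R u(x+\ii)\,dx\le CE .
\end{equation}

\subsubsection{A pointwise bound on $q$}
Put
\[
\psi(z)=\sum_j\Big[\int_{-1/2}^{1/2}\log|z-\omega_j-t|\,dt-\log|z-\omega_j|\Big].
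\]
The $j$th term is $O(|z-\omega_j|^{-2})$ for $|z-\omega_j|\ge\frac18$. The $\omega_j$ are 1-separated, so $|\psi|\le C$ at distance at least $\frac18$ from all of them.

The function $\log|q|-2\psi+2\pi|y|$ is subharmonic in $\C$. Indeed, $-2\psi$ cancels the double poles of $q$. It adds to the Laplacian a line density $-4\pi$ on the intervals $(\omega_j-\frac12,\omega_j+\frac12)$. These intervals are disjoint, and $2\pi|y|$ adds a line density $4\pi$ on all of $\R$.

This subharmonic function is bounded above in $\cD$, and it is at most $C+2\pi u$ on $\partial\cD$. Since $\cD$ lies in a strip, the maximum principle extends the inequality to $\cD$. Harnack's inequality gives $u(z)\le3u(t)$ for real $t$ with $|z-t|\le\frac12$. Hence
\begin{equation}\label{eq:q}
\log|q(z)|\le C+6\pi u(t)
\end{equation}
whenever $t\in\R$, $|z-t|\le\frac12$ and $\min_j|z-\omega_j|\ge\frac18$.

\subsubsection{The spins}
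Apply the maximum principle to $(z-\omega_j)^2q(z)$ on the disc $|z-\omega_j|\le\frac14$. By \eqref{eq:q},
\[
\log\big(s_j(s_j+1)\big)\le C+6\pi u(t)\quad\text{for }|t-\omega_j|\le\tfrac14 .
\]
Integrate over $t$, sum over $j$, and use \eqref{eq:u}. This gives
\begin{equation}\label{eq:spins}
\sum_j\log(2s_j+1)\le C(m+E).
\end{equation}

\subsubsection{The distances}
Call a component of $\R\setminus\{\omega_1,\dots,\omega_m\}$ \emph{exposed} if $\Omega$ contains an upper half-disc around each of its points. Every point of a component is the center of an upper half-disc on which $F$ omits $\R\cup\{\infty\}$. Such a half-disc lies either inside $\Omega$ or outside it. By connectedness, a single half-disc inside $\Omega$ makes the whole component exposed. The two unbounded components are exposed.

In a real local coordinate $\xi$ at $\omega_j$, the function $F$ is a real M\"obius transform of $\xi^{2s_j+1}$. A small upper half-disc in $\xi$ thus splits into $2s_j+1\ge2$ sectors on which $F$ omits $\R\cup\{\infty\}$. If both components adjacent to $\omega_j$ were exposed, the first and last sectors would lie in $\Omega$. They would then have the same image, contradicting injectivity. So each $\omega_j$ is an endpoint of a bounded, unexposed component. The total length $\ell$ of the unexposed components therefore satisfies $\ell\ge\frac12\sum_jd_j$.

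Let $t\in\R$ be at distance at least $\frac14$ from all $\omega_j$, and suppose $u(t)\le1$. By \eqref{eq:q}, $|q(z)|\le C$ for $|z-t|\le\frac18$. By (c), $F$ is injective on a disc around $t$ of absolute radius $r_0$. Since $F(\bar z)=\overline{F(z)}$, it omits $\R\cup\{\infty\}$ on the upper half of that disc. If also $h(t)<r_0$, this half-disc meets $\Omega$ and so lies in $\Omega$. The component containing $t$ is then exposed.

Consequently $u+h/r_0\ge1$ on each unexposed component, except within $\frac14$ of its ends. Each component has length at least one, so the inequality holds on a set of measure at least $\ell/2$. By \eqref{eq:h} and \eqref{eq:u}, $\ell\le CE$. Hence $m\le\sum_jd_j\le CE$. Together with \eqref{eq:spins}, this proves the theorem. \qed

\section{Proof of Corollary \ref{cor:N}}
\label{app:N}

Let $\psi$ be an invariant unit vector. The quadratic form $X\mapsto\|J(X)\psi\|^2$ is invariant under conjugation, so it equals $\langle\psi,\cH\psi\rangle\tr X^2/(N^2-1)$. Let $S^\alpha$ be $\tau^\alpha/2$, placed in the upper left $2\times2$ block. Then
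\[
\frac{\langle\psi,\cH\psi\rangle}{2\Gamma_0}=\frac N3\sum_{\alpha=1}^3\|J(S^\alpha)\psi\|^2 .
\]

Decompose each $\pi_j$ into spins of this $SU(2)$ subgroup. The operators $J(S^\alpha)$ preserve each resulting tensor product of spins, and the component of $\psi$ in it is a singlet. Apply Theorem~\ref{thm:gap} to the factors with positive spin; discarding the others can only increase the distances $d_j$.

By Schur's lemma, the reduced state of $\psi$ on the $j$th factor is a multiple of the identity. Let $\mu_\pi$ be the distribution of the spin $s$ in $\pi$, weighted by dimension. We obtain
\begin{multline*}
\frac{\langle\psi,\cH\psi\rangle}{2\Gamma_0}\ge cN\sum_j\Big[\Delta d_j\,\mu_{\pi_j}(s>0)\\
+\Delta^2\!\int\log(2s+1)\,d\mu_{\pi_j}\Big].
\end{multline*}

It remains to bound the two averages for a nontrivial irreducible $\pi$. The $M=N(N-1)/2$ subgroups $SU(2)$ acting on pairs of coordinates are conjugate, so they all give the same $\mu_\pi$.

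The $N-1$ subgroups acting on adjacent coordinates generate $SU(N)$. Their fixed subspaces therefore intersect in $\{0\}$. Counting codimensions gives $\mu_\pi(s>0)\ge1/(N-1)$.

The sum of the $M$ operators $\sum_\alpha\pi(S^\alpha)^2$, one for each subgroup, is at least $\Gamma_\pi/2$. Indeed, the off-diagonal generators give half of the off-diagonal part of $\sum_a\pi(X_a)^2$, and the diagonal ones give $N/4\ge\frac12$ times its diagonal part. So the $M$ spectral subspaces on which $s(s+1)<\Gamma_\pi/2M$ intersect in $\{0\}$. Counting codimensions again,
\[
\int\log(2s+1)\,d\mu_\pi\ge\frac1{2M}\log\Big(1+\frac{2\Gamma_\pi}M\Big)\ge\kappa\log(1+\Gamma_\pi).
\]
This proves \eqref{eq:gapN}. \qed

\section{Proof of Theorem \ref{thm:ind}}
\label{app:ind}

\subsubsection{Upper bound}
Rescale the frequencies so that $\Delta=1$, and keep them fixed. The remaining parameter is $t=\sigma^2\Delta^2$, which we allow to be complex. For $x\in SU(N)^m$ put
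\[
p_t(x)=\sum_{\pi=\pi_1\otimes\dots\otimes\pi_m}(\dim\pi)\tr\big[\pi(x)^\dagger\,\Pi e^{-t\cH/2\Gamma_0}\big],
\]
where the $\pi_j$ run over the irreducible representations. By Corollary~\ref{cor:N}, applied to the nontrivial factors, each term is bounded in modulus by
\[
\prod_{j:\pi_j\ne1}(\dim\pi_j)^2\,e^{-c\re t}(1+\Gamma_{\pi_j})^{-\kappa\re t}.
\]
By Weyl's dimension formula, the sum of $(\dim\pi)^2(1+\Gamma_\pi)^{-\kappa t_0}$ over the irreducible representations of $SU(N)$ is finite for some $t_0=t_0(N)$. For $\re t\ge t_0$ the series for $p_t$ therefore converges uniformly, and
\begin{equation}\label{eq:up}
|p_t(x)-1|\le\exp\big(Kme^{-c\re t}\big)-1 .
\end{equation}
For real $t$, \eqref{eq:mom} shows that $p_t$ is the required density. This proves the upper bound on $\log p$.

\subsubsection{Lower bound}
Fix $x$ and a real $t_1\ge t_0$. The function $\phi(w)=p_{t_1+w^{1/4}}(x)$ is bounded and holomorphic in $\HH$, and continuous up to the boundary. Poisson's inequality gives
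\[
\pi Y\log|\phi(\ii Y)|\le\int_\R\frac{Y^2}{w^2+Y^2}\log|\phi(w)|\,dw .
\]
By \eqref{eq:up}, the left side tends to zero as $Y\to\infty$. Write $\log=\log^+-\log^-$. Monotone convergence and \eqref{eq:up} yield
\begin{align*}
\int_\R\log^-|\phi|&\le\int_\R\log^+|\phi|\\
&\le Kme^{-ct_1}\int_\R e^{-c|w|^{1/4}/\sqrt2}\,dw .
\end{align*}
Restrict the left side to $w=\zeta^4$ with $1\le\zeta\le3$. For every $x$ we get
\begin{equation}\label{eq:avg}
\int_1^3\log^-p_{t_1+\zeta}(x)\,d\zeta\le Kme^{-ct_1}.
\end{equation}

The Fourier coefficients of $p_t$ show that $p_{t+t'}$ is the convolution of $p_t$ and $p_{t'}$. By Jensen's inequality,
\[
\log p_{2t_1+4}(x)\ge\int\log p_{t_1+\zeta}+\int\log p_{t_1+4-\zeta},
\]
where the integrals are Haar integrals over $SU(N)^m$. Average over $\zeta\in[1,3]$ and use \eqref{eq:avg}. The result is $\log p_{2t_1+4}(x)\ge-Kme^{-ct_1}$ for every $x$. Taking $2t_1+4=\sigma^2\Delta^2$ and adjusting $c$ and $K$ completes the proof. \qed

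\section{Proof of Theorem \ref{thm:tail}}
\label{app:tail}

The matrix $U^\dagger U$ always has at least $(N_t+N_r-N)_+$ eigenvalues equal to one. Hence $I_B(\rho)\ge R_0$, which proves the first statement.

\subsubsection{Upper bound}
Let $g_j$ be functions of mean zero, and let the $\omega_j$ be $\Delta$-separated. Expand the $g_j$ in matrix coefficients. By \eqref{eq:mom} and \eqref{eq:gapN},
\begin{equation}\label{eq:corr}
\Big|\E\prod_jg_j(T(\omega_j))\Big|\le\prod_j\|g_j\|_A\,e^{-c\sigma^2\Delta d_j}.
\end{equation}

Take $m=\lceil b\rceil$ and $\Delta=B/m$, so that $\sigma\Delta\ge\frac12$. Put $Z=\sum_{j=0}^{m-1}f(T(j\Delta))$. For real $s$ write $e^{sf}=\mu(1+g)$, where $\mu=\E e^{sf(G)}$ and $g$ has mean zero. We have $1\le\mu\le e^{s^2\|f\|_A^2/2}$. If $|s|\|f\|_A\le1$, then also
\[
x:=\|g\|_A\le\|e^{sf}-1\|_A\le2|s|\|f\|_A .
\]

Expand $\prod_j(1+g(T(j\Delta)))$ over the subsets $S$ of indices. Singletons contribute zero. For $|S|\ge2$, \eqref{eq:corr} bounds the contribution by $\prod_{j\in S}x\theta^{n_j}$. Here $\theta<1$ is absolute, and $n_j$ is the distance from $j$ to the nearest other element of $S$.

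Join each element of $S$ to one nearest neighbor. This splits $S$ into blocks of consecutive elements, each of size at least two. The gaps inside the blocks equal $n_j$ for distinct values of $j$. Give a block of size $k$ the weight $x^k\theta^{\text{sum of its gaps}}$, and put $\gamma=\theta/(1-\theta)$. If $\gamma x\le\frac12$, the blocks starting at a given index have total weight at most $\sum_{k\ge2}x^k\gamma^{k-1}\le2\gamma x^2$. The whole expansion is then at most $(1+2\gamma x^2)^m$. Thus
\begin{equation}\label{eq:mgf}
\E e^{sZ}\le\exp\big(Cms^2\|f\|_A^2\big)
\end{equation}
for $|s|\|f\|_A\le c$. For larger $|s|$, \eqref{eq:mgf} follows from $|Z|\le m\|f\|_A$.

The variable $m(I_B(\rho)-C_{erg})$ is the average of the frequency shifts of $Z$ over $[0,\Delta]$. By stationarity and Jensen's inequality, it also satisfies \eqref{eq:mgf}. Chernoff's bound gives the upper bound in \eqref{eq:tail}.

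\subsubsection{Lower bound}
We use the standard link between small-ball probabilities and metric entropy (cf.~\cite{KL}). For matrix functions on the band put $\|Y\|_B^2=B^{-1}\int_0^B\|Y(\omega)\|_F^2\,d\omega$.

The right side of \eqref{eq:momV} is self-adjoint, so the processes $V_t(\cdot)$ and $V_t(\cdot)^{-1}$ have the same law. Splitting the fiber in half shows that $V_1$ has the law of $(V')^{-1}V''$, where $V'$ and $V''$ are independent copies of $V_{1/2}$.

Fix $\eta>0$ and an $\eta$-net of $SU(N)$ with $M$ points. Cut the band into $n=\lceil\sqrt Nb/\eta\rceil$ equal cells. Replace $V'$ on each cell by its value at the left endpoint. By \eqref{eq:incr} and Markov's inequality, the error in $\|\cdot\|_B$ is at most $\eta$ with probability at least $\frac12$. On that event, $V'$ is within $2\eta$ of one of the $M^n$ step functions with values in the net.

By the Cauchy--Schwarz inequality, $V'$ and $V''$ are within $2\eta$ of the same step function with probability at least $1/(4M^n)$. In that case $\|(V')^{-1}V''-I\|_B\le4\eta$. The factor $G$ is independent and Haar distributed. So for every fixed $T_*\in SU(N)$ and $b\ge1$,
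\begin{equation}\label{eq:ball}
\Pr\big(\|T-T_*\|_B\le5\eta\big)\ge e^{-K'b},
\end{equation}
with $K'$ depending only on $N$ and $\eta$.

Now let $Q(\omega)$ be any input spectrum, and let $\bar Q$ be its average over the band. Choose $T_*$ so that $T_*(\bar Q\oplus0)T_*^\dagger$ is diagonal with increasing entries. The receiver then sees only the $(N_t+N_r-N)_+$ smallest eigenvalues of $\bar Q$, whose mean is at most $\rho$. By concavity,
\[
\frac1B\int_0^BI(Q(\omega),T_*)\,d\omega\le I(\bar Q,T_*)\le R_0 .
\]

For any matrix $A$, the operator norm of $(I+AA^\dagger)^{-1}A$ is at most $\frac12$. Differentiating with $A=UQ^{1/2}$ gives
\[
|I(Q,T)-I(Q,T_*)|\le\sqrt{\tr Q}\,\|T-T_*\|_F .
\]
On the event in \eqref{eq:ball}, therefore, $I_B(Q)\le R_0+5\eta\sqrt{N_t\rho}$. This is less than $R$ for a small $\eta$ that does not depend on $Q$ or $b$. \qed

\section{Proof of Theorem \ref{thm:cap}}
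\label{app:cap}

We take $\sigma=1$, so that $B=b$. In this appendix $\kappa$ and $K$ may depend on all the fixed data.

\subsubsection{Distant clusters factorize}
Consider finitely many clusters of frequencies, with fixed representations and with fixed offsets from centers $x_l$. Frequencies may repeat within a cluster. Let the centers be at least $D$ apart. We claim that, as $D\to\infty$, the moment \eqref{eq:mom} converges to the tensor product of the moments of the clusters.

Write $J=J^0+\sum_lJ_l$. Here $J^0$ places each cluster at its center, and $J_l$ contains the offsets of cluster $l$. Let $\Pi_l$ project onto the invariant vectors of cluster $l$, and put $P=\bigotimes_l\Pi_l\le\Pi$.

For each $X$, the operator $J^0(X)$ commutes with every $J_l(X)$ and annihilates the range of $P$. So $\|\cH P\|\le K$ uniformly in the centers. The linear map $X\mapsto\Pi_lJ_l(X)\Pi_l$ is invariant under conjugation of $X$, and hence zero. It follows that
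\[
P\cH P=P\sum_l\sum_aJ_l(X_a)^2 .
\]

Let $\psi$ be a unit vector in the range of $\Pi-P$. Decompose each cluster into irreducible representations. Corollary~\ref{cor:N} gives $\sum_a\|J^0(X_a)\psi\|^2\ge\kappa D^2$. The $J_l$ are bounded, so $\langle\psi,\cH\psi\rangle/2\Gamma_0\ge M$, where $M\to\infty$ with $D$.

Let $y(t)=e^{-t\cH/2\Gamma_0}y(0)$, with $y(0)$ an invariant unit vector. Duhamel's formula first gives $\|(\Pi-P)y(t)\|\le e^{-Mt}+K/M$. It then gives
\[
\big\|Py(1)-e^{-P\cH P/2\Gamma_0}Py(0)\big\|\le K/M .
\]
This proves the claim.

\subsubsection{Central limit theorem}
We show that $b^{-1/2}\int_0^bf(T(\omega))\,d\omega$ converges in law to a centered normal variable of variance $v$.

By \eqref{eq:cov}, replacing $f$ by a real function $f'$ of mean zero changes this variable by at most $(2\pi)^{1/4}\|f-f'\|_2$ in $L^2$. So we may assume that $f$ has finitely many isotypic parts. Its covariance function $r(\omega)$ is then a finite sum of Gaussians, with $\int r=v$.

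Next replace the integral by its Riemann sum with step $\delta$. After division by $\sqrt b$, the variance of the error tends to $\delta\sum_jr(j\delta)-\int r$ as $b\to\infty$. This limit vanishes as $\delta\to0$. It therefore suffices to prove, for fixed $\delta$, that $m^{-1/2}\sum_{j=1}^mf(T(j\delta))$ is asymptotically normal with variance $\sum_{j\in\mathbb Z}r(j\delta)$.

Expand the $k$th moment, $k\ge2$, as a sum over tuples $(j_1,\dots,j_k)$. For each tuple put $n=\max_i\min_{l\ne i}|j_i-j_l|$. If $n\ge1$, some index occurs only once and is at distance $n$ from the others. Write the power of $f$ at each repeated index as a constant plus a function of mean zero. Then \eqref{eq:corr} bounds the term by $Ke^{-\kappa n}$.

The nearest-neighbor graph of a tuple has at most $\lfloor k/2\rfloor$ components. So at most $K(n_0+1)^km^{\lfloor k/2\rfloor}$ tuples have $n\le n_0$. Hence the odd normalized moments tend to zero. For even $k$, the tuples with $n>n_0$ contribute an amount that tends to zero as $n_0\to\infty$, uniformly in $m$.

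Fix $n_0$ and a large $D$. All but $O(m^{k/2-1})$ of the tuples with $n\le n_0$ consist of $k/2$ pairs, each of width at most $n_0$, at mutual distances at least $D$. By the first step, their expectations factorize over the pairs, with an error that vanishes as $D\to\infty$. Let $m$, then $D$, then $n_0$ tend to infinity. The $k$th moment converges to $(k-1)!!\,(\sum_jr(j\delta))^{k/2}$, as required.

\subsubsection{Other input spectra}
By unitary invariance, the gradient of $Q\mapsto\E I(Q,G)$ at $\rho I$ is $\nu I$ for some $\nu>0$. The function
\[
\ell(Q)=C_{erg}+\nu(\tr Q-N_t\rho)-\E I(Q,G)
\]
is convex, and it vanishes together with its gradient at $\rho I$. Its Hessian there is positive definite, since a Hermitian $A$ with $UAU^\dagger=0$ almost surely must be zero. So, with $a=\|Q-\rho I\|$ the operator norm, $\ell(Q)\ge\kappa\min(a^2,a)$.

Each of the matrices $I+UQU^\dagger$ and $I+\rho UU^\dagger$ is at most $1+a$ times the other. Therefore
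\[
|I(Q,T)-I(\rho,T)|^2\le N^2\log^2(1+a)\le K\ell(Q).
\]

For an input spectrum, let $\bar\ell$ be the average of $\ell(Q(\omega))$ over the band. The difference $I_B(Q)-I_B(\rho)$ has mean at most $-\bar\ell$. By \eqref{eq:cov}, its variance is at most $K\bar\ell/b$. For every $\eta>0$, Chebyshev's inequality gives
\[
\Pr\Big(I_B(Q)-I_B(\rho)>\frac\eta{\sqrt b}\Big)\le\frac{K\bar\ell/b}{(\bar\ell+\eta/\sqrt b)^2}\le\frac K{\eta\sqrt b},
\]
uniformly in $Q$. Combined with the central limit theorem, this shows that
\[
P_{out}\big(C_{erg}+x\sqrt{v/b}\big)\to\Phi(x)
\]
for every real $x$. Here $v>0$ because $f$ is not constant. The expansion of $C_\epsilon$ follows.

\subsubsection{The coefficient}
The Laplacian of $SU(N)$ acts on the $\pi$-isotypic part as $\Gamma_\pi$. It preserves the symmetric functions of the eigenvalues $\lambda_k$ of $U^\dagger U$, on which it generates the Hermitian Jacobi process \cite{Dou}. We recall its diagonalization.

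The eigenvalues have density proportional to $\prod_{k<l}(\lambda_k-\lambda_l)^2\prod_kw(\lambda_k)$ \cite{DFS,KMV}. By first-order perturbation theory, their gradients are orthogonal, with squared lengths $2\lambda_k(1-\lambda_k)$. The Dirichlet form is therefore $\E\sum_k2\lambda_k(1-\lambda_k)(\partial_kg)^2$.

Conjugation by the Vandermonde determinant turns the Laplacian, up to a constant, into twice a sum of Jacobi operators. Each of these has eigenfunctions $P_l$ and eigenvalues $e_l=l(l+N-2N_t+1)$. So the functions
\[
\frac{\det[P_{l_i}(\lambda_k)]}{\det[P_{i-1}(\lambda_k)]},\qquad0\le l_1<\dots<l_{N_t},
\]
are orthonormal eigenfunctions, with eigenvalues $2\sum_i(e_{l_i}-e_{i-1})$.

The centered linear statistic $f$ has components only along the functions in which a single index $i<N_t$ is replaced by some $j\ge N_t$. The coefficient of such a function is $\pm f_{ij}$, and its eigenvalue is
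\[
2(e_j-e_i)=2(j-i)(i+j+N-2N_t+1).
\]
Substitution in \eqref{eq:v} gives \eqref{eq:vexp}. \qed

\end{document}
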